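\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Platooning Control without Foresight:\\ A Tight Cube-Root Law for a Station with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A truck that waits at a station for a passing platoon trades time for fuel, and it does so without knowing which platoons will come. We determine how much this ignorance can cost when trucks and platoons are not all alike. Finitely many types of trucks and platoons arrive as independent Poisson processes. A platoon does not wait, and it takes at most one truck, at a nonnegative cost that depends arbitrarily on the two types. A truck may also leave alone, and every waiting truck costs one per unit of time. Let $\OPT$ be the average cost of a dispatcher who knows all future arrivals, and let $K$ be the average cost of sending every truck alone. We show that one randomized rule, which does not use the arrival rates, has average cost $O(\min\{\OPT+\OPT^2,\sqrt{K\cdot\OPT}\})$, whatever the number of types. Over the whole range $1\le\OPT\le K$, no online policy has a better worst-case guarantee, up to constants. Hence, for $K\ge1$, the worst ratio between the optimal online and clairvoyant costs is $\Theta(K^{1/3})$. The upper bounds rest on an explicit stationary distribution for the rule. Its time reversal supplies dual solutions to the clairvoyant problem.
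\end{abstract}

\section{Introduction}

Trucks that drive close together in a platoon use less fuel. To obtain this saving, a truck usually has to wait for a suitable platoon. A station that holds trucks must therefore decide how long each of them should wait and which platoon it should join.

When all trucks and platoons are alike, the number of waiting trucks describes the state, and a threshold solves the problem \cite{GKLV}. In practice, the benefit of a platoon depends on routes, speeds, equipment and carriers. The state space then grows exponentially with the number of truck types. Two questions arise. Is there a simple rule with a guarantee at every such station? And how much could the station gain if the vehicular network announced all arrivals in advance? We answer both, in the worst case and up to constant factors.

\subsection{Related Work}

In \cite{Adler}, the authors studied thresholds for a station where waiting trucks form platoons among themselves. In \cite{GKLV}, the authors introduced the model that we build on. Platoons pass by the station and take one truck each, and a truck may leave alone at cost $\kappa$. They showed that a threshold policy is optimal for identical trucks, and proposed random dispatching costs as a further problem.

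In \cite{SSX}, the authors measured the value of future information in admission control for a single queue. Under a constraint on the rejection rate, the best online queue length grows logarithmically in heavy traffic, while the clairvoyant one stays bounded.

With many types, our station is a dynamic matching system. The multiplicative comparisons with the clairvoyant cost that we know of assume that matching costs are distances. For an $n$-point metric in which both sides may wait, the ratio is $O(\log n)$ \cite{Ashlagi}. For non-bipartite metric matching with Poisson arrivals, it is constant \cite{Mari}. In \cite{Kanoria,Kanoria26}, the author found the optimal order of the matching distance when demand cannot wait and locations are uniform in a cube or an interval.

For general costs, the known guarantees are of other kinds. In models with abandonment, a constant fraction of the optimal \emph{reward} can be collected \cite{AS,Kessel,Arnosti}. In our setting, such a guarantee would allow a cost of the same order as not platooning at all. In \cite{AAS}, the authors gave an approximation scheme for the online optimum with a constant number of queues. In \cite{BM}, the authors obtained bounded regret for holding costs on a fixed graph in heavy traffic.

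Our analysis uses time reversal. First-come-first-served matching on a compatibility graph has a product-form stationary distribution and is reversible in a suitable sense \cite{BKK,AW,ABMW}, in the tradition of Burke's theorem \cite{Burke,Kelly}. Rules that rank agents by waiting time plus match reward were studied in a fluid model in \cite{DMN}. We have not found an exact stationary distribution for such a rule with general costs.

Three further ideas are borrowed. Random patience comes from the ski-rental problem \cite{Karlin}. Comparing an online rule with a slower clairvoyant one, through a dual solution, comes from scheduling \cite{KP,AGK}. Improving a dual solution by signed bumps at many scales follows \cite{AKT}.

\subsection{Model Novelty and Main Contributions}

As in \cite{GKLV}, platoons cannot wait, each takes at most one truck, and all trucks have the same linear waiting cost. Unlike \cite{GKLV}, we work with Poisson arrivals and allow any finite number of types, with arbitrary nonnegative costs. Write $\OPT$ for the clairvoyant average cost and $K$ for the average cost of sending every truck alone. Our contributions for this model are the following.
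\begin{itemize}
\item We give a rule $\pi^\circ$ that needs no arrival rates and has no tuning parameter. We find its stationary distribution and its time reversal (Theorem~\ref{thm:reverse}).
\item We show that $\pi^\circ$ costs at most $3/\varepsilon$ times as much as a clairvoyant dispatcher whose platoon rates are smaller by a factor $1-\varepsilon$ (Theorem~\ref{thm:extra}).
\item With equal rates, we show that $\pi^\circ$ costs $O(\min\{\OPT+\OPT^2,\sqrt{K\cdot\OPT}\})$ (Theorem~\ref{thm:upper}).
\item We prove matching worst-case lower bounds for all online policies, including those that know the rates (Theorem~\ref{thm:lower}). For $K\ge1$, the largest possible value of foresight is thus a factor $\Theta(K^{1/3})$ (Theorem~\ref{thm:main}).
\end{itemize}
All constants are absolute.

Section~\ref{sec:model} states the control problem. Section~\ref{sec:policy} defines the rule and solves its steady state. Section~\ref{sec:average} bounds its average cost. Section~\ref{sec:lower} constructs the stations at which foresight is most valuable, and Section~\ref{sec:conclusion} concludes.

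\section{Model and Control Problem Formulation}\label{sec:model}

There are finitely many truck types $x$ and platoon types $y$. They arrive as independent Poisson processes with positive rates $p_x$ and $q_y$. A platoon leaves immediately, with at most one of the waiting trucks.

Sending a truck of type $x$ with a platoon of type $y$ costs $c(x,y)\in[0,\infty]$, where $\infty$ means that they are incompatible. Sending it alone, which is allowed at any time, costs $\kappa_x\in(0,\infty)$. A platoon that takes no truck costs nothing. Each waiting truck costs $1$ per unit of time. Define
\[
\lambda=\sum_xp_x,\qquad \kappa=\max_x\kappa_x,\qquad K=\sum_xp_x\kappa_x .
\]
With one type on each side and $c=0$, this is the continuous-time version of the station in \cite{GKLV}.

\subsection{The Markovian Decision problem}

The state $S_t$ is the set of trucks waiting at time $t$, and the station starts empty. Table~\ref{tab:events} lists the transitions.

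\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Event}&\textbf{Rate}&\textbf{Effect or action}&\textbf{Cost}\\
\midrule
A truck of type $x$ arrives.&$p_x$&It joins $S_t$.&$0$\\
A platoon of type $y$ arrives.&$q_y$&Send a truck of type $x$ with it.&$c(x,y)$\\
&&Let it pass.&$0$\\
At any time.&&Send a truck of type $x$ alone.&$\kappa_x$\\
\bottomrule
\end{tabular}
\caption{Transitions and dispatching costs. Waiting costs accrue at rate $|S_t|$.}
\label{tab:events}
\end{table}

An \emph{online policy} $\pi$ may use the parameters, the past and private randomness. Its average cost is
\[
J(\pi)=\limsup_{T\to\infty}\frac1T\,\E[\text{waiting and dispatching costs in }[0,T]].
\]
Let $C_T$ be the least cost of dispatching the trucks that arrive in $[0,T]$ when all arrivals, including those after $T$, are known in advance. The \emph{clairvoyant cost} is
\[
\OPT=\liminf_{T\to\infty}\frac{\E C_T}{T}.
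\]
If $J(\pi)<\infty$, then $\E|S_T|$ is bounded along some sequence $T\to\infty$. Following $\pi$ until $T$ and then sending the remaining trucks alone shows that $\OPT\le J(\pi)$.

For $0<\varepsilon<1$, let $\OPT_\varepsilon$ be the clairvoyant cost when the platoon rates are $(1-\varepsilon)q_y$ and everything else is unchanged.

\section{Characterization of the Dispatching Policy}\label{sec:policy}

The \emph{age} of a truck is the time it has waited. The policy $\pi^\circ$ is as follows.
\begin{enumerate}
\item On arrival, each truck draws an independent multiplier $\eta$, uniform on $(0,1]$.
\item When a platoon of type $y$ passes, a truck of type $x$ and age $a$ has the \emph{score} $a-\eta\,c(x,y)$. The truck with the highest score joins the platoon, provided that this score is positive.
\item A truck leaves alone when its age reaches $\eta\,\kappa_x$.
\end{enumerate}
Ties between positive scores have probability zero.

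We call $u=(x,\eta)$ the \emph{mark} of a truck. Marks arrive with intensity $P(du)=p_x\,d\eta$. Put $\hat c(u,y)=\eta c(x,y)$ and $\hat\kappa(u)=\eta\kappa_x$. From now on, a state $S$ is a finite set of pairs $(u,a)$ with $0\le a<\hat\kappa(u)$. Define
\[
g_S(y)=\max\Big\{0,\ \max_{(u,a)\in S}\big(a-\hat c(u,y)\big)\Big\},
\qquad
\Psi(S)=\sum_yq_y\,g_S(y).
\]
Let $\Gamma$ be the probability distribution given, on states with $k\ge0$ trucks, by
\begin{equation}\label{eq:gibbs}
\Gamma(dS)=\frac1Z\,e^{-\Psi(S)}\,\frac1{k!}\prod_{i=1}^kP(du_i)\,da_i .
\end{equation}
The normalizing constant satisfies $1\le Z\le e^{K/2}$.

We also define a \emph{backward process} on the same states. All ages decrease at unit speed, and a truck disappears at age $0$. New trucks appear as a Poisson process with intensity $P(du)\,dt$. A new truck $u$ that finds the state $S$ draws independent exponential variables $\xi_y$ with rates $q_y$. It starts with the age
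\begin{equation}\label{eq:W}
W=\min\Big\{\hat\kappa(u),\ \min_y\big(\xi_y+g_S(y)+\hat c(u,y)\big)\Big\}.
\end{equation}
It is labelled by the minimizing $y$, or labelled ``alone'' if $W=\hat\kappa(u)$.

\begin{theorem}\label{thm:reverse}
The distribution $\Gamma$ is stationary under $\pi^\circ$. The time reversal of the stationary process is the backward process. In this correspondence, $W$ is the total waiting time of a truck, and its label records how it left. In particular, the departure times and marks of the trucks form a Poisson process with intensity $P(du)\,dt$.
\end{theorem}

\begin{proof}
Let
\[
D_S(u,w)=\Psi(S\cup\{(u,w)\})-\Psi(S)=\sum_yq_y\big(w-\hat c(u,y)-g_S(y)\big)^+ .
\]
By \eqref{eq:W}, a new truck in the backward process receives the label $y$ and the age $w<\hat\kappa(u)$ with density
\begin{equation}\label{eq:birth}
q_y\,\mathbf 1\{w-\hat c(u,y)>g_S(y)\}\,e^{-D_S(u,w)} .
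\end{equation}
It receives the label ``alone'' with probability $e^{-D_S(u,\hat\kappa(u))}$.

Describe a trajectory on $[0,T]$ by the unordered list of the trucks that are present at some time. For each truck, record its mark $u$ and its arrival time $r$, which may be negative. Record also whether it is present at $T$, has left alone, or has left with a platoon. In the last case, record the platoon type $y$ and the departure time $d$. As reference measure, use $P(du)\,dr$ for every truck, together with counting measure in $y$ and Lebesgue measure in $d$ in the last case.

Call the list \emph{consistent} if no age exceeds its limit $\hat\kappa(u)$ and each truck that left with a platoon had a positive score, higher than all the others. The two densities below vanish on the other lists. For the second one, this is the indicator in \eqref{eq:birth}.

\medskip
\noindent\textbf{Forward density.} In the state $S$, trucks leave with platoons at the total rate $R(S)=\sum_yq_y\mathbf 1\{g_S(y)>0\}$. Hence, if $S_0$ has distribution $\Gamma$, a consistent list has density
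\begin{equation}\label{eq:forward}
Z^{-1}e^{-\Psi(S_0)}\,e^{-\lambda T}\exp\Big(-\int_0^TR(S_t)\,dt\Big)\prod_{i\text{ left with a platoon}}q_{y_i}.
\end{equation}

\noindent\textbf{Backward density.} Start the backward process at time $T$ with distribution $\Gamma$, and run it down to time $0$. For each truck $i$ that departs in $[0,T]$, put $D_i=D_S(u_i,W_i)$, where $S$ is the state that it leaves behind. The changes of variables $(d,w)\mapsto(d,d-w)$ and $d\mapsto d-\hat\kappa(u)$ preserve Lebesgue measure. By \eqref{eq:birth}, a consistent list therefore has density
\begin{equation}\label{eq:backward}
Z^{-1}e^{-\Psi(S_T)}\,e^{-\lambda T}\exp\Big(-\sum_iD_i\Big)\prod_{i\text{ left with a platoon}}q_{y_i}.
\end{equation}

Between events, $\Psi(S_t)$ grows at rate $R(S_t)$. An arrival does not change it, since $\hat c\ge0$. The departure of truck $i$ lowers it by $D_i$. Thus
\[
\Psi(S_T)-\Psi(S_0)=\int_0^TR(S_t)\,dt-\sum_iD_i ,
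\]
and \eqref{eq:forward} equals \eqref{eq:backward}. The two trajectories have the same distribution. In particular, $S_T$ has distribution $\Gamma$.
\end{proof}

In what follows, $S$ has distribution $\Gamma$, and we write $\Psi=\Psi(S)$ and $Q=\E|S|$. Poisson arrivals see time averages, so a new truck in the stationary backward process finds a state with distribution $\Gamma$, whatever its mark. Little's law then gives
\begin{equation}\label{eq:little}
Q=\int\E[W\mid u]\,P(du)\le K/2 .
\end{equation}

The next lemma reduces the whole cost to the mean queue length.

\begin{lemma}\label{lem:cost}
We have $J(\pi^\circ)\le3Q$ and $\E\Psi\le Q$.
\end{lemma}

\begin{proof}
A gap of length $\kappa$ between truck arrivals empties the station. The process started empty therefore couples with the stationary one in finite mean time, and we may compute its average cost in steady state.

Fix $x$, $S$ and $(\xi_y)$, and view \eqref{eq:W} as a function $W(\eta)$. It is concave and piecewise linear, with $W(0+)=0$. Its slope is $c(x,y)$ where the label is $y$, and $\kappa_x$ where the label is ``alone''. So the slope is the dispatching cost of the truck. Its mean over $\eta$ is
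\[
\int_0^1W'(\eta)\,d\eta=W(1)\le2\int_0^1W(\eta)\,d\eta ,
\]
because $W(\eta)\ge\eta W(1)$. By \eqref{eq:little}, dispatching costs at most $2Q$ per unit of time. Waiting costs $Q$.

Finally, $\E\Psi$ is the expected sum of the winning scores per unit of time. A winning score is at most the waiting time of the winner, so $\E\Psi\le Q$.
\end{proof}

We also need to know that $Q$ is not produced by rare periods of extreme congestion.

\begin{lemma}\label{lem:moment}
We have $\E\Psi^2\le2Q^2+2Q$.
\end{lemma}

\begin{proof}
\textbf{The number of trucks.} We write $\Gamma$ as a mixture of Poisson processes, as in the Widom--Rowlinson model \cite{WR}. For a vector $z=(z_y)\ge0$, let
\[
\tau_z(u)=\min\Big\{\hat\kappa(u),\ \min_y\big(z_y+\hat c(u,y)\big)\Big\},
\qquad Y(z)=\int\tau_z(u)\,P(du).
\]
If the $z_y$ are independent exponential variables with rates $q_y$, then $e^{-\Psi(S)}$ is the probability that $z_y\ge g_S(y)$ for all $y$. This is the event that $a\le\tau_z(u)$ for all $(u,a)\in S$.

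Substituting in \eqref{eq:gibbs} shows that $\Gamma$ can be sampled in two steps. First draw $z\ge0$ with density proportional to $\exp(Y(z)-\sum_yq_yz_y)$. Then let $S$ be a Poisson process with intensity $P(du)\,da$ on $\{0\le a<\tau_z(u)\}$. In particular, $Q=\E Y$ and $\E[|S|(|S|-1)]=\E Y^2$.

The function $Y$ is nonnegative and concave. Hence the density of $z$, multiplied by $\mathbf 1\{Y(z)\ge t\}$, is log-concave in $(z,t)$. Marginals of log-concave functions are log-concave \cite{Prekopa}. So $t\mapsto\P(Y\ge t)$ is log-concave, and it equals $1$ at $t=0$. It follows that
\[
\P(Y\ge t+t')\le\P(Y\ge t)\,\P(Y\ge t')\qquad(t,t'\ge0).
\]
Integrating over $t$ and $t'$ gives $\E Y^2\le2Q^2$. Therefore $\E[|S|(|S|+1)]\le2Q^2+2Q$.

\medskip
\noindent\textbf{The scores.} Condition on $|S|=k\ge1$, on the marks, and on the direction of the vector of ages. The length $\rho$ of this vector has density proportional to $\rho^{k-1}e^{-\psi(\rho)}$ on an interval $(0,\rho_0)$, where $\psi(\rho)$ is the value of $\Psi$. The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. Thus $\psi\le\rho\psi'$.

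Both $\rho^ke^{-\psi}$ and $\rho^k(1+\psi)e^{-\psi}$ vanish at $0$ and are nonnegative at $\rho_0$. Integrating their derivatives gives, under this conditioning,
\[
\E\psi\le\E[\rho\psi']\le k,
\qquad
\E\psi^2\le\E[\rho\psi'\psi]\le k\,\E[1+\psi]\le k(k+1).
\]
Hence $\E\Psi^2\le\E[|S|(|S|+1)]$, which completes the proof.
\end{proof}

\section{The Average Cost problem}\label{sec:average}

We now bound $\OPT$ from below in terms of $Q$. Since $\OPT$ depends only on the distribution of the arrivals, we are free to construct these in a convenient way. We give the clairvoyant dispatcher the \emph{departures} of $\pi^\circ$, in reverse order, as its trucks.

Formally, let $(S_t)_{t\in\mathbb R}$ now denote the stationary backward process, indexed by its own time. Truck $i$ appears at time $t_i$, with mark $(x_i,\eta_i)$ and age $W_i$. The points $(t_i,x_i)$ are Poisson arrivals with rates $p_x$. Add an \emph{independent} Poisson stream of platoons, with times $s_j$ and types $y_j$, and put
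\[
g_j=g_{S_{s_j}}(y_j).
\]
These platoons do not affect $(S_t)$. Per unit of time, the $W_i$ have expected sum $Q$. If the platoon rates are $\theta q_y$, the $g_j$ have expected sum $\theta\,\E\Psi$.

\begin{lemma}\label{lem:dual}
Let $\Theta:\mathbb R\times[0,\infty)\to[0,\infty)$ be a possibly random function. Suppose that $\Theta(t,0)=0$, that $\Theta(t,v)$ is nondecreasing and $1$-Lipschitz in $v$, and that it is $L$-Lipschitz in $t$. Let $\mathcal I$ be any set of trucks with $t_i\in[0,T]$, and let $C$ be the least cost of dispatching them. Then
\[
(1+L)\,C\ \ge\ \sum_{i\in\mathcal I}\Theta(t_i,W_i)-\sum_{j:\ s_j\in[-2\kappa,T+2\kappa]}\Theta(s_j,g_j).
\]
\end{lemma}

\begin{proof}
We claim that, whenever $s_j\ge t_i$,
\begin{equation}\label{eq:feasible}
W_i\le g_j+(s_j-t_i)+c(x_i,y_j).
\end{equation}
This is clear if $s_j-t_i\ge W_i$. Otherwise truck $i$ belongs to $S_{s_j}$, with age $W_i-(s_j-t_i)$. Then \eqref{eq:feasible} follows from the definition of $g_j$ and from $\eta_i\le1$.

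Take an optimal schedule. If truck $i$ joins platoon $j$, then \eqref{eq:feasible} gives
\[
\Theta(t_i,W_i)-\Theta(s_j,g_j)\le(1+L)(s_j-t_i)+c(x_i,y_j).
\]
If it leaves alone, then $\Theta(t_i,W_i)\le W_i\le\kappa_{x_i}$. No truck waits longer than $\kappa$ in an optimal schedule, each platoon is used at most once, and $\Theta\ge0$. Summing over $\mathcal I$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:extra}
For every station of Section~\ref{sec:model} and every $0<\varepsilon<1$,
\[
J(\pi^\circ)\le\frac3\varepsilon\,\OPT_\varepsilon .
\]
\end{theorem}

\begin{proof}
Use the platoon rates $(1-\varepsilon)q_y$, and apply Lemma~\ref{lem:dual} to all trucks in $[0,T]$, with $\Theta(t,v)=v$ and $L=0$. Take expectations, divide by $T$ and let $T\to\infty$. With Lemma~\ref{lem:cost}, we obtain
\[
\OPT_\varepsilon\ge Q-(1-\varepsilon)\E\Psi\ge\varepsilon Q\ge\varepsilon J(\pi^\circ)/3.\qedhere
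\]
\end{proof}

We next remove the difference in rates, in two ways. The first uses the trucks with small multipliers, which contribute little to $Q$.

\begin{lemma}\label{lem:sqrt}
We have $Q\le\sqrt{2K\cdot\OPT}$.
\end{lemma}

\begin{proof}
Keep only the trucks with $\eta_i>\varepsilon$, and use the platoon rates $(1-\varepsilon)q_y$. This is the original input with time stretched by the factor $1/(1-\varepsilon)$. Stretching a schedule multiplies its cost by at most this factor, and its duration by exactly this factor. So the clairvoyant average cost of the new input is at most $\OPT$.

Since $W_i\le\eta_i\kappa_{x_i}$, the discarded trucks contribute at most $K\varepsilon^2/2$ to \eqref{eq:little}. Lemma~\ref{lem:dual} with $\Theta(t,v)=v$ now gives
\[
\OPT\ge Q-\frac{K\varepsilon^2}2-(1-\varepsilon)\E\Psi\ge\varepsilon Q-\frac{K\varepsilon^2}2 .
\]
Choose $\varepsilon=Q/K$, which lies in $(0,1/2]$.
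\end{proof}

The second way uses chance shortages of platoons. We raise the dual solution where the independent platoons happen to be scarce, and lower it where they are plentiful.

\begin{lemma}\label{lem:square}
There is an absolute constant $C_0$ such that $Q\le C_0(\OPT+\OPT^2)$.
\end{lemma}

\begin{proof}
Use the platoon rates $q_y$. Let $\mathcal T$ be the $\sigma$-field generated by the whole backward process. Given $\mathcal T$, the points $(s_j,g_j)$ form a Poisson process.

\medskip
\noindent\textbf{Step 1: The dual solution.} Consider the squares
\[
B=I\times[2^k,2^{k+1}),\qquad I=[m2^k,(m+1)2^k),
\]
where $k,m\in\mathbb Z$, $2^k\le\kappa$, and $I$ meets $[0,T]$. Define
\[
\beta_B(t,v)=\big(2^{k-1}-\operatorname{dist}_\infty((t,v),B)\big)^+ .
\]
This function is $1$-Lipschitz in each variable. It equals $2^{k-1}$ on $B$, and it is at most $v$. It vanishes unless $2^{k-1}<v<5\cdot2^{k-1}$ and $t\in[-2\kappa,T+2\kappa]$. At any point, at most six of these functions are nonzero: there are at most three values of $k$, and at most two values of $m$ for each.

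Let $X_B=\sum_j\beta_B(s_j,g_j)$ and $\Delta_B=X_B-\E[X_B\mid\mathcal T]$. Put
\[
\sigma_B=-\tfrac12\big(\operatorname{sign}\Delta_B-\E[\operatorname{sign}\Delta_B\mid\mathcal T]\big).
\]
Then $|\sigma_B|\le1$, and
\begin{equation}\label{eq:sigma}
\E[\sigma_B\mid\mathcal T]=0,
\qquad
\E[\sigma_BX_B\mid\mathcal T]=-\tfrac12\,\E\big[|\Delta_B|\bigm|\mathcal T\big].
\end{equation}
Define
\[
\Theta(t,v)=\frac v2+\frac1{12}\sum_B\sigma_B\,\beta_B(t,v).
\]
The second term is $\frac12$-Lipschitz in each variable and vanishes at $v=0$. Thus Lemma~\ref{lem:dual} applies with $L=1$.

The points $(t_i,W_i)$ are $\mathcal T$-measurable. By \eqref{eq:sigma}, the second term of $\Theta$ therefore contributes nothing to the expected sum over trucks. Since $\sum_B\beta_B(t,v)\le6v$, we may exchange sums and expectations. We obtain
\begin{equation}\label{eq:gain}
2\,\E C_T\ge\frac{TQ-(T+4\kappa)\E\Psi}2+\frac1{24}\sum_B\E|\Delta_B| .
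\end{equation}

\noindent\textbf{Step 2: The gain from one square.} Let $\varphi(z)=z/\sqrt{3z+1}$ for $z\ge0$. It is increasing and concave, with $\varphi(0)=0$, and hence subadditive.

Fix $B$, put $b=2^{k-1}$, and condition on $\mathcal T$. Let $V$ be the variance of $X_B$. Since $X_B$ is a Poisson sum with terms in $[0,b]$, the fourth moment of $\Delta_B$ is at most $3V^2+b^2V$. For $V>0$, H\"older's inequality gives
\[
\E\big[|\Delta_B|\bigm|\mathcal T\big]\ge\frac{V^{3/2}}{(3V^2+b^2V)^{1/2}}=b\,\varphi(V/b^2).
\]
The resulting bound is trivial for $V=0$. Now put
\[
G_k(t)=2^k\sum_yq_y\,\mathbf 1\{2^k\le g_{S_t}(y)<2^{k+1}\}.
\]
The mean number of points in $B$ is $2^{-k}\int_IG_k(t)\,dt$, and $V/b^2$ is at least this number. By concavity,
\[
\E\big[|\Delta_B|\bigm|\mathcal T\big]\ge\frac12\int_I\varphi(G_k(t))\,dt .
\]

\noindent\textbf{Step 3: The sum over all squares.} All scores are below $\kappa$, so $\sum_{k:\,2^k\le\kappa}G_k(t)\ge\Psi(S_t)/2$. Subadditivity and stationarity give
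\[
\sum_B\E|\Delta_B|\ge\frac T2\,\E\varphi(\Psi/2).
\]
Substitute in \eqref{eq:gain}, divide by $T$ and let $T\to\infty$. This yields
\begin{equation}\label{eq:key}
2\,\OPT\ge\frac{Q-\E\Psi}2+\frac1{48}\,\E\varphi(\Psi/2).
\end{equation}
Both terms are nonnegative by Lemma~\ref{lem:cost}. We distinguish two cases.

\medskip
\noindent\textbf{Case 1: $\E\Psi\le Q/2$.} The first term of \eqref{eq:key} gives $Q\le8\,\OPT$.

\medskip
\noindent\textbf{Case 2: $\E\Psi>Q/2$.} Put $U=\Psi/2$. Then $\E U>Q/4$, and Lemma~\ref{lem:moment} gives $\E U^2/\E U\le2(Q+1)$. Apply Jensen's inequality to the convex function $(3z+1)^{-1/2}$ under the distribution of $U$ biased by its size. We get
\[
\E\varphi(U)\ge\frac{\E U}{\sqrt{3\,\E U^2/\E U+1}}\ge\frac Q{4\sqrt{6Q+7}} .
\]
By \eqref{eq:key}, $Q\le384\,\OPT\sqrt{6Q+7}$. Solving this quadratic inequality gives $Q\le6\cdot384^2\,\OPT^2+384\sqrt7\,\OPT$.
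\end{proof}

Lemmas~\ref{lem:cost}, \ref{lem:sqrt} and \ref{lem:square} together prove the main upper bound.

\begin{theorem}\label{thm:upper}
For every station of Section~\ref{sec:model},
\[
J(\pi^\circ)\le3\min\Big\{C_0\big(\OPT+\OPT^2\big),\ \sqrt{2K\cdot\OPT}\Big\}.
\]
\end{theorem}

The first bound involves neither the number of types nor the size of the costs. So a family of stations with bounded clairvoyant cost also has bounded cost under $\pi^\circ$.

\section{Worst-Case Stations}\label{sec:lower}

In this section, we show that the bounds above have the right order. Fix an integer $n\ge1$, a number $0<\delta\le1/50$ and a cost $\kappa>0$. The station $\mathcal S(n,\delta,\kappa)$ has:
\begin{itemize}
\item $n$ truck types, each with rate $1/n$ and with $\kappa_x=\kappa$, so that $K=\kappa$;
\item a \emph{general} platoon type, with rate $1-\delta$, that any truck can join at no cost;
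\item for each truck type, a \emph{special} platoon type, with rate $20\delta/n$, that only this truck type can join, at no cost.
\end{itemize}
The general platoons do not quite suffice, so some special ones must be used. A clairvoyant dispatcher holds a truck for a special platoon only when one is about to come. An online dispatcher has to keep many types in stock at all times.

\begin{lemma}\label{lem:online}
Consider a station of this form whose general rate is at most $1-\gamma$ and whose special rates are each at most $\nu/n$, where $\gamma,\nu>0$. Every online policy satisfies $J(\pi)\ge\gamma\min\{\kappa,n/\nu\}$.
\end{lemma}

\begin{proof}
Assume $J(\pi)<\infty$, and let $S_t$ be the state under $\pi$. A special platoon can be used only if its truck type is present. Hence special dispatches occur at rate at most $(\nu/n)|S_t|$. Let $N_T$ be the number of trucks sent alone by time $T$. Counting the trucks that have arrived gives
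\[
T\le(1-\gamma)T+\frac\nu n\,\E\int_0^T|S_t|\,dt+\E N_T+\E|S_T| .
\]
Therefore the expected cost up to time $T$ is at least $(\gamma T-\E|S_T|)\min\{\kappa,n/\nu\}$. Let $T\to\infty$ along a sequence on which $\E|S_T|$ is bounded.
\end{proof}

\begin{lemma}\label{lem:offline}
At the station $\mathcal S(n,\delta,\kappa)$, we have $\OPT\le8\delta n+1/\delta+2$.
\end{lemma}

\begin{proof}
We use Kingman's bound \cite{Kingman}: a random walk started at $0$, whose steps have mean $-\mu<0$ and variance $v$, has expected supremum at most $v/(2\mu)$. By refining the time grid, the bound also holds for a compound Poisson process with drift, with mean and variance taken per unit of time.

\medskip
\noindent\textbf{Special platoons.} Divide time into blocks of length $n$. Suppose that a truck type has an arrival in the first half of a block and a special platoon in the second half. Then \emph{reserve} the first such truck for the first such platoon. For each type and block, this has probability
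\[
r=(1-e^{-1/2})(1-e^{-10\delta})\in[3\delta,4\delta].
\]
The numbers $R_b$ of trucks reserved in the blocks are independent binomial variables with parameters $n$ and $r$. A reserved truck waits at most $n$. So these trucks cost at most $4\delta n$ per unit of time.

\medskip
\noindent\textbf{General platoons.} Serve all other trucks by general platoons, in order of arrival. Let $A(s,t]$, $R(s,t]$ and $G(s,t]$ count the arrivals of trucks, reserved trucks and general platoons in $(s,t]$. The queue at time $t$ equals $\sup_{0\le s\le t}(A-R-G)(s,t]$, which is at most
\[
\sup_{0\le s\le t}\big\{(A-G)(s,t]-2\delta(t-s)\big\}
+\sup_{0\le s\le t}\big\{2\delta(t-s)-R(s,t]\big\}.
\]
The first process has drift $-\delta$ and variance at most $2$ per unit of time. Its expected supremum is at most $1/\delta$.

For the second term, discard the at most two incomplete blocks in $(s,t]$, at a cost of $4\delta n$. What remains is a random walk with steps $2\delta n-R_b$, read backwards from $t$. Its steps have mean at most $-\delta n$ and variance at most $4\delta n$, so its expected supremum is at most $2$.

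The mean queue is thus at most $1/\delta+4\delta n+2$ at all times. Sending alone the trucks that remain at time $T$ adds a bounded expected cost, which does not affect the average.
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold even when all costs $c(x,y)$ are $0$ or $\infty$ and all $\kappa_x$ are equal.
\begin{enumerate}
\item[(a)] For all $1\le w\le K$, there is a station with this value of $K$ at which $\OPT\le61w$, while every online policy satisfies
\[
J(\pi)\ge\frac1{50}\min\big\{w^2,\sqrt{Kw}\big\}.
\]
\item[(b)] For all $0<\varepsilon\le1/100$, there is a station at which every online policy satisfies $J(\pi)\ge\OPT_\varepsilon/(1000\,\varepsilon)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $\mathcal S(n,\delta,K)$ with
\[
\delta=\frac1{50}\max\Big\{\frac1w,\sqrt{\frac wK}\Big\},
\qquad n=\Big\lceil\frac w\delta\Big\rceil .
\]
Lemma~\ref{lem:offline} gives $\OPT\le8w+8\delta+50w+2\le61w$. Lemma~\ref{lem:online}, with $\gamma=\delta$ and $\nu=20\delta$, gives $J(\pi)\ge\min\{K\delta,n/20\}$. Here $K\delta\ge\sqrt{Kw}/50$ and $n\ge50\min\{w^2,\sqrt{Kw}\}$.

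(b) Put $\delta=2\varepsilon$, $n=\lceil\delta^{-2}\rceil$ and $\kappa=n/\varepsilon$. Take $\mathcal S(n,\delta,\kappa)$ and divide all its platoon rates by $1-\varepsilon$. For the resulting station, Lemma~\ref{lem:offline} gives $\OPT_\varepsilon\le11\delta n=22\varepsilon n$. Its general rate is at most $1-\varepsilon$, and its special rates are at most $41\varepsilon/n$. Lemma~\ref{lem:online} gives $J(\pi)\ge n/41$.
\end{proof}

The two bounds of Theorem~\ref{thm:upper} meet when $\OPT$ is of order $K^{1/3}$. This is where foresight is worth the most.

\begin{theorem}\label{thm:main}
For $K\ge1$, with both suprema taken over the stations of Section~\ref{sec:model} that satisfy $\sum_xp_x\kappa_x=K$,
\[
\sup\frac{\inf_\pi J(\pi)}{\OPT}=\Theta\big(K^{1/3}\big)
\qquad\text{and}\qquad
\sup\frac{J(\pi^\circ)}{\OPT}=\Theta\big(K^{1/3}\big).
\]
\end{theorem}

\begin{proof}
The ratios are well defined, since $Q>0$ and Lemma~\ref{lem:sqrt} imply $\OPT>0$. If $\OPT\le K^{1/3}$, the first bound of Theorem~\ref{thm:upper} gives $J(\pi^\circ)\le6C_0K^{1/3}\OPT$. Otherwise, the second gives $J(\pi^\circ)\le3\sqrt2\,K^{1/3}\OPT$. Theorem~\ref{thm:lower}(a) with $w=K^{1/3}$ gives the lower bound for every online policy.
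\end{proof}

\section{Conclusion and Future Research}\label{sec:conclusion}

We considered a station with Poisson arrivals, one place per platoon, a common linear waiting cost and arbitrary nonnegative dispatching costs. We found the largest factor that knowledge of future arrivals can save. It is $\Theta(K^{1/3})$ for $K\ge1$, and a rule that only compares ages with costs attains it. The rule has an explicit stationary distribution, and it keeps the stream of trucks Poisson.

These are worst-case statements, and we have not optimized the constants. In particular, we do not claim that $\pi^\circ$ is within a constant factor of the best online policy at each station.

Two extensions would need a different argument. If a platoon can take several trucks, as suggested in \cite{GKLV}, departures occur in batches. If trucks have different waiting costs, their scores naturally grow at different speeds. In both cases the proof of Theorem~\ref{thm:reverse} no longer applies. It would also be useful to know how the ratio decreases when platoons are announced only a limited time before they pass.

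\begin{thebibliography}{99}\small

\bibitem{GKLV} T.~S. Gomides, E.~Kranakis, I.~Lambadaris and Y.~Viniotis. Optimal control for platooning in vehicular networks. arXiv:2210.04297, 2022.

\bibitem{Adler} A.~Adler, D.~Miculescu and S.~Karaman. Optimal policies for platooning and ride sharing in autonomy-enabled transportation. \emph{Algorithmic Foundations of Robotics XII}, 2020.

\bibitem{SSX} J.~Spencer, M.~Sudan and K.~Xu. Queuing with future information. \emph{Annals of Applied Probability} 24, 2014.

\bibitem{Ashlagi} I.~Ashlagi et al. Min-cost bipartite perfect matching with delays. \emph{APPROX/RANDOM}, 2017.

\bibitem{Mari} M.~Mari, M.~Paw{\l}owski, R.~Ren and P.~Sankowski. Online matching with delays and stochastic arrival times. arXiv:2210.07018, 2022.

\bibitem{Kanoria} Y.~Kanoria. Dynamic spatial matching. arXiv:2105.07329, 2021.

\bibitem{Kanoria26} Y.~Kanoria. Near-clairvoyant dynamic two-sided matching on the line. arXiv:2611.39087, 2026.

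\bibitem{AS} A.~Aouad and \"O.~Sar{\i}ta\c{c}. Dynamic stochastic matching under limited time. \emph{Operations Research} 70, 2022.

\bibitem{Kessel} K.~Kessel, A.~Saberi, A.~Shameli and D.~Wajc. The stationary prophet inequality problem. arXiv:2107.10516, 2021.

\bibitem{Arnosti} N.~Arnosti, R.~Niazadeh, P.~Nuti and F.~Simon. Dynamic matching with abandonment: optimal guarantees via static priority policies. arXiv:2610.12991, 2026.

\bibitem{AAS} A.~AmaniHamedani, A.~Aouad and A.~Saberi. Adaptive approximation schemes for matching queues. arXiv:2501.08775, 2025.

\bibitem{BM} A.~Bu\v{s}i\'c and S.~Meyn. Approximate optimality with bounded regret in dynamic matching models. arXiv:1411.1044, 2014.

\bibitem{BKK} S.~A. Berezner, C.~F. Kriel and A.~E. Krzesinski. Quasi-reversible multiclass queues with order independent departure rates. \emph{Queueing Systems} 19, 1995.

\bibitem{AW} I.~Adan and G.~Weiss. Exact FCFS matching rates for two infinite multitype sequences. \emph{Operations Research} 60, 2012.

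\bibitem{ABMW} I.~Adan, A.~Bu\v{s}i\'c, J.~Mairesse and G.~Weiss. Reversibility and further properties of FCFS infinite bipartite matching. \emph{Mathematics of Operations Research} 43, 2018.

\bibitem{Burke} P.~J. Burke. The output of a queuing system. \emph{Operations Research} 4, 1956.

\bibitem{Kelly} F.~P. Kelly. \emph{Reversibility and Stochastic Networks}. Wiley, 1979.

\bibitem{DMN} Y.~Ding, S.~T. McCormick and M.~Nagarajan. A fluid model for one-sided bipartite matching queues with match-dependent rewards. \emph{Operations Research} 69, 2021.

\bibitem{Karlin} A.~R. Karlin, M.~S. Manasse, L.~A. McGeoch and S.~Owicki. Competitive randomized algorithms for nonuniform problems. \emph{Algorithmica} 11, 1994.

\bibitem{KP} B.~Kalyanasundaram and K.~Pruhs. Speed is as powerful as clairvoyance. \emph{Journal of the ACM} 47, 2000.

\bibitem{AGK} S.~Anand, N.~Garg and A.~Kumar. Resource augmentation for weighted flow-time explained by dual fitting. \emph{SODA}, 2012.

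\bibitem{AKT} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica} 4, 1984.

\bibitem{WR} B.~Widom and J.~S. Rowlinson. New model for the study of liquid--vapor phase transitions. \emph{Journal of Chemical Physics} 52, 1970.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 1973.

\bibitem{Kingman} J.~F.~C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika} 49, 1962.

\end{thebibliography}
\end{document}
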